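# APPROXIMATION SCHEMES FOR CONVEX MACHINE ALLOCATION WITH NEARLY LINEAR DEPENDENCE ON THE ACCURACY

Claude

*Autonomous unpublished manuscript*

We consider the minimum cost allocation of servers to $J$ workstations under a work-in-process target. Cost and work-in-process are separable and convex, and at most $m$ servers are added at each workstation. Frenk, Labbé, Van Vliet and Zhang obtained a worst-case ratio of 3/2 in $O(mJ^3)$ operations. We give two deterministic algorithms that meet the target exactly and have ratio $1+\epsilon$. The first accepts real data and uses $(J^2/\epsilon)\log^{O(1)}(2Jm/\epsilon)$ arithmetic operations and function evaluations. The second requires integer function values of at most $\beta$ bits and uses $(J/\epsilon)(\beta+\log(2Jm/\epsilon))^{O(1)}$. The number of servers enters both bounds only through its logarithm.

*Subject classifications:* Manufacturing: machine allocation. Programming, integer, nonlinear: approximation schemes. Queues, networks: optimization.

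---

The designer of a manufacturing system has to weigh investment in machines against congestion. Each additional machine (server) at a workstation costs at least as much as the previous one and removes no more work-in-process (WIP). This paper is concerned with finding a cheap allocation that brings the WIP down to a prescribed level.

Boxma, Rinnooy Kan and Van Vliet (1990) formulated this problem for open queueing networks and proposed a greedy algorithm. Frenk et al. (1994) refined it to obtain worst-case ratios of 2 and 3/2. They also mentioned, without details, an extension to an approximation scheme. For the maximization form of the problem, Hochbaum (1995) gave a fully polynomial scheme with running time $\tilde O(J/\epsilon^2+1/\epsilon^4)$, where $\tilde O$ suppresses polylogarithmic factors.

The fastest recent schemes concern the 0–1 knapsack problem, in which every server would be one of $n$ separate items. Chan (2018) obtained $\tilde O(n^{3/2}/\epsilon)$, and Chen et al. (2025) list $O(n/\epsilon)$ as an open question. Chen et al. (2024) and Mao (2024) obtained $\tilde O(n+\epsilon^{-2})$. After the subquadratic $(\min,+)$-convolution algorithm of Alman and Vassilevska Williams (2026), Chen et al. (2026) replaced the exponent 2 by that of convolution. They quote 1.961 for this exponent when the entries are polynomially bounded. Ashvinkumar (2026) gave a near-linear time approximation algorithm for restricted shortest paths. Machine allocation is such a path problem, on a graph with one arc for every possible number of servers at every workstation. Each of these bounds is either nearly quadratic or worse in $1/\epsilon$, or at least linear in the number of servers.

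In this paper we use convexity to avoid both. Our first algorithm has ratio $1+\epsilon$ and needs $\tilde O(J^2/\epsilon)$ operations, whatever the magnitude of the data. Our main result is the second algorithm, which needs $\tilde O(J/\epsilon)$ operations for integer data. Here the suppressed factor is also polynomial in the bit length of the function values.

Section 1 states the model and the problem. Section 2 contains the algorithms and all proofs. Section 3 compares the running times with earlier ones, and Section 4 lists some open questions.

## 1. SYSTEM ANALYSIS

We use the model of Frenk et al. Workstation $j$ needs at least $m_j^L$ servers to be stable. With $m_j$ servers it costs $F_j(m_j)$ and holds on average $L_j(m_j)\ge0$ products, each of value $v_j\ge0$. The function $F_j$ is convex and nondecreasing. The function $L_j$ is convex and nonincreasing, as it is for the $M/M/m_j$ queue. We use no other property of the queueing network. For an allocation $c=(c_1,\dots,c_J)$ write
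$$F(c)=\sum_j F_j(c_j),\qquad L(c)=\sum_j v_jL_j(c_j).$$

### Problem SA

Minimize $F(c)$

subject to $L(c)\le W_T$,

$m_j^L\le c_j\le m_j^L+m$, $c_j$ integer $(j=1,\dots,J)$.

If there are no physical upper bounds, $m\ge1$ may be any bound on the number of servers that some optimal allocation adds to a workstation. We assume that **SA** is feasible and denote an optimal allocation by $c^*$. An *operation* is an arithmetic operation, a comparison, an integer rounding, or one evaluation of $F_j$ or $L_j$. We take $0<\epsilon\le1$ and, without loss of generality, $1/\epsilon$ integer.

At each workstation the servers with zero marginal cost come first, and those with zero marginal gain come last. We locate both kinds by binary search, include the former in $m_j^L$, and discard the latter. Let $K_j\le m$ servers remain, and put
$$f_j(k)=F_j(m_j^L+k)-F_j(m_j^L),\qquad g_j(k)=v_j\bigl(L_j(m_j^L)-L_j(m_j^L+k)\bigr).$$
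With $T=L(m^L)-W_T$, the problem is to minimize $\sum_j f_j(k_j)$ subject to $\sum_j g_j(k_j)\ge T$ and $k_j\in\{0,\dots,K_j\}$. We may assume $T>0$. The optimal value is $\mathrm{OPT}=F(c^*)-F(m^L)>0$.

A *chain* is a set $C=\{(f(k),g(k)):k=0,\dots,K\}$ with $K\le m$ and $f(0)=g(0)=0$, whose increments satisfy
$$0<\Delta f(1)\le\dots\le\Delta f(K),\qquad \Delta g(1)\ge\dots\ge\Delta g(K)>0. \tag{1}$$
Each workstation defines a chain $C_j$. Throughout, the abscissa $x$ is cost and the ordinate $y$ is gain. A point *dominates* a different point if its cost is no larger and its gain is no smaller.

## 2. ALGORITHMS AND THEIR ANALYSIS

We start from the following result of Frenk et al. (Theorem 2). Their algorithm **SA3** uses $O(mJ^3)$ operations, where their $m$ bounds the total number of servers, and it satisfies
$$F(c^{SA3})-F(m^L)\le\tfrac32\bigl(F(c^*)-F(m^L)\bigr).$$

Our algorithms add one workstation at a time to a short description of the trade-off between cost and gain, in the tradition of Ibarra and Kim (1975). The first difficulty is that, for a set $Z$ of $n$ points, the sum $Z+C$ may have about $nm$ undominated points. When all cost increments are equal and lie on a grid, concavity of $g$ is known to help (Kellerer and Pferschy 2004, Axiotis and Tzamos 2019). We show that (1) alone is enough.

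**Definition 1.** The *pair* $(z,k)$, with $z\in Z$, represents the point $z+(f(k),g(k))$. It is *beaten* by $(z',k')$ if the point of $(z',k')$ dominates its point, or if the two points coincide and $k'<k$. A pair that is not beaten is *efficient*. The efficient pairs with a given $z$ form the *track* of $z$.

Beating is a strict partial order, and the efficient pairs represent each undominated point of $Z+C$ exactly once. They are ordered in the same way by cost and by gain. We denote this order by $<$.

**Lemma 1.**

(a) *Let $(z,k)$ be beaten by $(z',k')$. If $k'\le k$, then $(z,i)$ is beaten for all $i\ge k$. If $k'>k$, then $(z,i)$ is beaten for all $i\le k$. In particular, the indices on a track are consecutive.*

(b) *If $(z,k)<(z',k')$ are efficient and so are $(z,k+1)$ and $(z',k'+1)$, then $(z,k+1)<(z',k'+1)$.*

**Proof.** If $k'\le k$, increase both indices by one. If $k'>k$, decrease both by one. By (1), the advantage of the pair with $z'$ does not decrease in either coordinate, and the order of the indices is unchanged. Repeating this proves (a).

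If (b) fails, then $(z,k)<(z',k')<(z',k'+1)<(z,k+1)$. Hence $\Delta f(k'+1)<\Delta f(k+1)$ and $\Delta g(k'+1)<\Delta g(k+1)$. By (1), the first inequality gives $k'<k$ and the second gives $k'>k$. ∎

Thus, as long as two tracks last, their pairs alternate. This leads to a search structure.

**Lemma 2.** *Let a set $Z$ of $n$ points, a chain $C$ and a slope $s\ge0$ be given. After $n\log^{O(1)}(2nm)$ operations, the following query can be answered in $\log^{O(1)}(2nm)$ operations. Given an axis-parallel box, find an efficient pair in the box that maximizes $y-sx$, or report that there is none. The box may be degenerate or unbounded, and each side may be open or closed.*

**Proof.** Suppose first that the two ends of every track are known. A *cut* divides the ordered efficient pairs into an initial and a final part. The pairs in a box are those after one cut and before another. The side of either cut on which a given pair lies can be tested in constant time.

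Along a track, $y-sx$ is concave in $k$. We find one maximizer on each track by binary search and store these in a search tree with subtree maxima. Consider a track that meets the box. Its best pair in the box can be taken to be its stored maximizer, its first pair after the left cut, or its last pair before the right cut. In the last two cases the track has pairs on both sides of that cut. The stored maximizers are handled by the search tree, so it remains to handle the tracks that straddle a cut.

Build a segment tree on the sorted track ends (de Berg et al. 2008, Chapter 10). It places each track in $O(\log 2n)$ groups. The tracks straddling any cut form the union of $O(\log 2n)$ groups, which are found by one search. Each group has two efficient pairs $P<P'$ such that all its tracks begin no later than $P$ and end no earlier than $P'$. The group is used only for cuts that separate $P$ from $P'$.

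Arrange a group of $q$ tracks as the columns of an implicit array. Row 0 contains, in increasing order, the last pair of each track that is not after $P$. Row $i$ contains their $i$th successors on the tracks, as far as these exist. All of row 0 precedes all of row 1. By Lemma 1(b), reading the array row by row therefore lists the existing entries in increasing order.

An entry can be missing only after an entry that is at least $P'$. So the entries before the cut form an initial segment of the reading order, which contains row 0 and has no missing entry. We find its end by binary search. The last $q$ entries of this segment are the last pairs of the tracks before the cut, and the next $q$ entries are their first pairs after it. Another binary search removes those outside the box. What remains to be examined is a bounded number of intervals, each within one row.

Build a balanced tree on the columns. For each node, record its best column in each row in which all its columns exist, with ties broken by a fixed order. The difference of $y-sx$ between two columns is monotone in the row number, because $g-sf$ is concave. Hence a column that has ceased to be best never becomes best again, and a node with $q'$ columns needs at most $q'$ intervals of rows. These lists are merged from the leaves upward, with one binary search for each interval of the common refinement. An interval within a row is then handled by $O(\log 2n)$ list searches. All of this is within the stated bounds.

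Finally, we compute the tracks by divide and conquer. Split $Z$ into halves and build the structure for each half with slope 0. A pair at $(x,y)$ is beaten by some pair of the other half if and only if it is beaten by the highest efficient pair of that half with cost at most $x$. One query decides this. If the pair is beaten, Lemma 1(a) tells us which side of its track to discard. So each track can be trimmed by binary search with $O(\log 2m)$ queries. The recursion has depth $O(\log 2n)$. ∎

Lemma 2 gives our first algorithm. Each stored point carries a pointer to the pair that produced it.

### Algorithm SA4

*STEP 1.* Find the least $\tau$ for which the following allocation is feasible: at every workstation take the largest $k$ with $f_j(k)\le\tau$.

*STEP 2.* For each $G=\tau,2\tau,4\tau,\dots$ not exceeding $J\tau$, put $\eta=\epsilon G/J$ and $Z_0=\{(0,0)\}$. For $j=1,\dots,J$, form $Z_j$ by taking, for each $i=0,\dots,2J/\epsilon+J$, a highest point of $Z_{j-1}+C_j$ with cost at most $i\eta$.

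*STEP 3.* Among the points with gain at least $T$ in all the sets $Z_J$, choose a cheapest one. Let $c^{SA4}$ be its allocation.

**Theorem 1.** *For real data,* **SA4** *uses $(J^2/\epsilon)\log^{O(1)}(2Jm/\epsilon)$ operations and returns a feasible allocation with*
$$F(c^{SA4})-F(m^L)\le(1+\epsilon)\bigl(F(c^*)-F(m^L)\bigr).$$

**Proof.** The number $\tau$ is one of the values $f_j(k)$. Testing one value takes $O(J\log 2m)$ operations, so a binary search at each workstation finds $\tau$ in $O(J^2\log^2 2m)$ operations. Each set $Z_j$ is obtained from Lemma 2 with $s=0$ and with $O(J/\epsilon)$ points and queries. This gives the operation count.

Since $\tau\le \mathrm{OPT}\le J\tau$, some $G$ satisfies $G\le\mathrm{OPT}\le2G$. For this $G$, the set $Z_j$ contains a point with at least the gain of the first $j$ workstations of $c^*$ and at most their cost plus $j\eta$. Indeed, add the optimal choice at workstation $j$ to such a point of $Z_{j-1}$, and round its cost up to a multiple $i\eta$. The point selected for this $i$ has the required properties. For $j=J$ we obtain a feasible allocation of cost at most $\mathrm{OPT}+\epsilon G$. ∎

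Algorithm **SA4** needs a fine grid because it may lose one grid step at every workstation. For subset sum, Kellerer et al. (2003) avoid such an accumulation by keeping two extreme values in each interval. We will replace the point set by a piecewise linear function whose local shape bounds the error incurred so far. A new error will be allowed only when the shape moves up in a short ranking.

From now on, all values $f_j(k)$ and $g_j(k)$ are integers not exceeding $2^\beta$, and $T$ is rounded up to an integer. Put
$$\Lambda=\beta+\log(2Jm/\epsilon).$$
In the rest of this section $\tilde O$ suppresses a factor $\Lambda^{O(1)}$. A number is *short* if it is a rational of $O(\Lambda)$ bits.

Let $R$ be the least power of two with $R\ge2J$, and define the slopes
$$s_{eR+i}=(R+i)2^e\qquad(e\ge0,\ 0\le i<R).$$
Consecutive slopes have ratio at most $1+1/R$. Let $H$ be the least integer such that $2^H\ge R$ and $U>J4^\beta M$, where
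$$U=s_{2^H-1},\qquad X=2(4H+1)/\epsilon+1,\qquad M=RX+1 .$$
We have $\log_2 U\ge 2^H/R$ and $\log M=O(\Lambda+\log H)$. By minimality, $2^H/R$, $H$ and $\log U$ are all $O(\Lambda)$.

For a power of two $G$ with $1\le G\le J2^\beta$, we multiply all costs by $(4H+1)/(\epsilon G)$ and all gains by $M$. Every scaled chain then has short coordinates and satisfies
$$g(k)<U,\qquad g(k)\le Uf(k). \tag{2}$$

For $0<i<2^H$, let $\nu(i)$ be the exponent of the largest power of two that divides $i$, and let $\nu(0)=H$. *Gap* $i$ is the open interval $(s_{i-1},s_i)$, for $0<i<2^H$. We assign *ranks* to gaps and slopes:
$$\rho(\text{gap } i)=H-1-\nu(i),\qquad \rho(s_i)=H+\nu(i).$$
Gaps thus have ranks $0,\dots,H-1$, and slopes have ranks $H,\dots,2H$.

**Definition 2.** A *polygon* is a continuous piecewise linear function $\psi$ on $[0,X]$ with slopes among $s_0,\dots,s_{2^H-1}$ and with $\psi(0)\le0$. A *peak* is an interior breakpoint at which the slope decreases. It *crosses* the gaps between its two slopes. Its *key* is the crossed gap of least rank, and its rank is that of its key. The *shadow* $\mathrm{Sh}(\psi)$ consists of the following points and all points that they dominate:

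- the origin;
- $(x+2\rho(s),\psi(x))$, for every $x$ in a closed linear piece of slope $s$;
- $(x+2\rho,\psi(x))$, for every peak $x$ of rank $\rho$.

The key is unique, because $\nu$ has a unique maximizer on any set of consecutive positive integers.

The polygon will be an optimistic estimate of the trade-off, while every point of its shadow will be matched or dominated by an actual allocation. The horizontal distance between the two is at most $4H$, however many workstations have been added.

Fix a polygon $\psi$ with $O(X)$ pieces and short breakpoints, and fix a scaled chain $C$. Extend $\psi$ to the left of 0 with slope $U$, which may create a peak at 0. Split its pieces at the integers. By a *piece of $\psi$* we now mean one of the resulting pieces in $[-1,X]$. Put
$$\Phi(x)=\max_k\{\psi(x-f(k))+g(k)\}\quad(x\le X),\qquad \Omega=\mathrm{Sh}(\psi)+C .$$
Our aim is a polygon with $O(X)$ pieces that is almost as high as $\Phi$ and has its shadow in $\Omega$. The word *translate* will always refer to translation by a point of $C$.

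The function $\Phi$ is continuous and strictly increasing. By (2), we have $\Phi(x)=\psi(0)+Ux$ for $x\le0$. Also by (2), for $x\in[0,X]$ the maximum is attained only at arguments $x-f(k)>-1$. So over $[0,X]$ the graph of $\Phi$ is covered by translated pieces.

Let the set $Y$ consist of

- the origin,
- the point $(q+2\rho(s),\psi(q))$ for each piece $[p,q]$ of slope $s$, and
- the point $(x+2\rho,\psi(x))$ for each peak $x\in[0,X)$ of rank $\rho$.

Define
$$A(t)=\max\{y:(x,y)\in Y+C,\ x\le t\}\qquad(t\ge0).$$
After $\tilde O(X)$ preprocessing, Lemma 2 evaluates $A$ in $\tilde O(1)$ operations.

The extension on $[-1,0]$ and its peak would contribute to the shadow only points with $x\ge0$ and $y\le0$, which it already contains. Hence $Y\subseteq\mathrm{Sh}(\psi)$ and $(t,A(t))\in\Omega$. Let $(x,y)$ be a translated peak of rank $\rho$, or a point on a translated piece whose slope has rank $\rho$. Since pieces have length at most one,
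$$(x+2\rho,\,y)\in\Omega\qquad\text{and}\qquad A(x+2\rho+1)\ge y. \tag{3}$$

We cannot afford to write down $\Phi$. Instead we examine it along *rulers*, that is, vertical or horizontal lines at short positions. A point on a ruler is *ahead* of another if it is higher or further to the left.

For a power of two $\theta\le1$, a *marker of size $\theta$* is a point on a piece of $\psi$ whose abscissa is a multiple of $\theta$ and whose horizontal distance to the nearer end of the piece lies in $[8\theta,20\theta]$. (This is a Whitney-type decomposition.) Each piece has $O(1)$ markers of each size. A point of the piece at distance $d>0$ from the nearer end lies at most $\theta$ to the right of a marker of size $\theta$, where $9\theta\le d<18\theta$.

A ruler meets a translated piece either at an end or at distance $2^{-O(\Lambda)}$ or more from both ends, since all the numbers involved are short. For each ruler we use the $O(\Lambda)$ sizes that this bound requires.

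An *octave* consists of the slopes in $[S,2S)$, where $S=R2^e\le U$. There are $O(\Lambda)$ octaves, and in each the slopes are equally spaced. A *class* in an octave is either a single slope or an open interval $(s_i,s_{i+2^h})\subseteq(S,2S)$ with $h\ge1$ and $2^h$ dividing $i$.

Let $I$ be a class with lower end $a$ and width $w$, where $w=0$ for a single slope. For each size $\theta$, apply Lemma 2 with slope $a$ to the markers of size $\theta$ on pieces with slope in $I$. Only nonempty sets are stored. Each slope lies in $O(\Lambda)$ classes, so the total work is $\tilde O(X)$.

To *probe* $(I,\theta)$ on a ruler, we query this structure with the box
$$x_0-2\theta\le x\le x_0\ \text{ for the ruler } x=x_0,\qquad y_0-2a\theta\le y\le y_0\ \text{ for the ruler } y=y_0 .$$
If a translated marker is found, the probe returns the point $Q$ at which its translated piece meets the ruler. This point is at most $2\theta$ to the right of the marker, so the piece extends at least $6\theta$ to both sides of $Q$. Within the octave we measure position on the ruler by $\pi(x,y)=y-Sx$, which increases as one moves ahead.

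**Lemma 3.** *Let the graph of $\Phi$ over $[0,X]$ meet the ruler at $Q^*$. Every point $Q$ returned by a probe satisfies $\pi(Q)\le\pi(Q^*)$. Suppose that $Q^*$ lies on a translated piece with slope in $I$, at most $\theta$ to the right of one of its markers of size $\theta$. Then the probe of $(I,\theta)$ returns a point $Q$ with*
$$\pi(Q)\ge\pi(Q^*)-w\theta .$$

**Proof.** The first claim holds because $\Phi$ is strictly increasing and no translate lies above it.

Write $Q^*=(x^*,y^*)$, and let $P=(x,y)$ be the translated marker in the hypothesis. Slopes in $I$ lie in $[a,2a]$, so $y\ge y^*-2a\theta$. In the structure for $(I,\theta)$ there is an efficient pair whose point $P'=(x',y')$ equals or dominates $P$. Then
$$y^*-2a\theta\le y'\le\Phi(x')\le y^*,\qquad x'\le x^*.$$
Also $x'\ge x^*-2\theta$. Otherwise the piece through $P'$ would reach height at least $y'+2a\theta\ge y^*$ at the abscissa $x'+2\theta<x^*$, which is impossible. So $P'$ lies in the box, for either kind of ruler.

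The marker found by the query therefore has a value of $y-ax$ at least that of $P$. This value does not decrease from that marker to $Q$, and it increases by at most $w\theta$ from $P$ to $Q^*$. Hence its value at $Q$ is at least its value at $Q^*$ minus $w\theta$. On a vertical ruler, differences of $\pi$ equal differences of $y-ax$. On a horizontal ruler they are multiplied by $S/a\le1$. ∎

We also apply Lemma 2 to the ends of all pieces. If $Q^*$ is a translated end, it is undominated among such points. One query, with the ruler as its box, then finds it. We call this the *end query*.

Probing every single slope would locate $Q^*$, but there are more than $J$ slopes. The next lemma shows that when many slopes compete, we may cover them by one explicit segment.

**Lemma 4.** *Given $O(X)$ rulers, we can compute in $\tilde O(X)$ operations a set of segments, called patches, such that the upper envelope $\Psi$ of $\Phi$ and the patches over $[0,X]$ is a polygon with the following properties.*

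(a) *Every point of a closed linear piece of $\Psi$ with slope $s$ lies on a patch or translated piece of slope $s$, and satisfies* (3) *with $\rho=\rho(s)$.*

(b) *Every peak of $\Psi$ is a translate of a peak of $\psi$ that crosses all the gaps crossed by $\Psi$ there.*

(c) *The points where $\Psi$ meets the rulers are short and are computed within the same bound.*

**Proof.** For each ruler we make the end query. Then, for each octave and each size $\theta$, we run the following search and record all returned points.

Probe the single slope $S$, and make the class $(S,2S)$ active. In each round the active classes have a common width $w$. Probe all of them, and let $\mu$ be the largest value of $\pi$ returned. A class *survives* if it returns a point with $\pi\ge\mu-w\theta$.

If at most three classes survive, probe the middle slope of each as a single slope. Their open halves, as far as these contain slopes, are the active classes of the next round. The search ends when no class is active.

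If at least four survive, take four of them, $I_1<I_2<I_3<I_4$, and let $\hat s$ be the upper end of $I_2$. Let $\hat Q=(\hat x,\hat y)$ be the point of the ruler with $\pi(\hat Q)=\mu+w\theta$. Create a patch of slope $\hat s$ through $\hat Q$ over $[\hat x-4\theta,\hat x+4\theta]$, and end the search.

A search makes $O(\log R)$ probes. Hence the work and the number of patches are $\tilde O(X)$.

We show that both ends of a patch lie on or below translated pieces. The point $Q$ returned by a surviving class satisfies $0\le\pi(\hat Q)-\pi(Q)\le2w\theta$. Its abscissa thus differs from $\hat x$ by at most $2w\theta/S\le2\theta$, so its piece extends over the whole range of the patch. The slope of this piece is below $2S$, so at $\hat x$ it has height at least $\hat y-4w\theta$. The piece from $I_4$ has slope at least $\hat s+w$, and is therefore at least as high as the patch at $\hat x+4\theta$. The piece from $I_1$ has slope at most $\hat s-w$, and is at least as high as the patch at $\hat x-4\theta$.

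It follows that $\Psi$ is continuous. A patch that begins at $x\le0$ begins on or below the line $\psi(0)+Ux$ and has slope at most $U$. So $\Psi(0)=\psi(0)$, and $\Psi$ is a polygon.

For (a), only the validity of (3) on patches remains to be shown. Let the active classes span $2^h$ index steps. The index of $\hat s$ is divisible by $2^h$, whereas that of any slope in $I_4$ is not. So the piece from $I_4$ has rank at most $\rho(\hat s)-1$. For any point $(x,y)$ of the patch, the right end of this piece has abscissa at most $x+1$ and height at least $y$. The corresponding point of $Y+C$ gives $A(x+2\rho(\hat s))\ge y$, which implies (3).

For (b), note that if $\Psi$ touches another function from above at $x$, then the left slope of that function is at least that of $\Psi$, and its right slope is at most that of $\Psi$. Thus a peak of $\Psi$ cannot be an interior point of a patch. It therefore lies on $\Phi$, and hence on a translate of $\psi$. The same observation then gives (b).

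For (c), suppose that $\Phi$ meets the ruler over $[0,X]$ at $Q^*$. If $Q^*$ is a translated end, it has been recorded. Otherwise choose a translated piece containing it and a size $\theta$ as in Lemma 3, and consider the search for the octave of its slope. By Lemma 3, an active class containing this slope always survives. So either the slope is eventually probed singly and $Q^*$ is recorded, or a patch is created while its class is active. In the latter case $\pi(\hat Q)\ge\pi(Q^*)$.

Consequently $\Psi$ meets the ruler at the point furthest ahead among the recorded points and the intersections with patches, provided that this point lies over $[0,X]$. This is also true if $\Psi$ meets the ruler and $\Phi$ does not. Horizontal rulers below $\psi(0)$ are discarded. The best intersections with patches are read off from the upper and left envelopes of the patches. The envelope of $n$ segments can be computed in $O(n\log n)$ operations (Hershberger 1989). Each resulting coordinate arises from a bounded number of operations on short numbers. ∎

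We apply Lemma 4 to the rulers
$$x=0,1,\dots,X\qquad\text{and}\qquad y=A(t),\quad t=0,1,\dots,X+4H+1. \tag{4}$$
Their intersections with $\Psi$ divide $[0,X]$ into at most $3X$ intervals, which we call *cells*.

**Lemma 5.** *In $\tilde O(X)$ operations we can compute a polygon $\chi$, with at most $18X$ pieces and short breakpoints, such that $\mathrm{Sh}(\chi)\subseteq\Omega$ and*
$$\chi(x+1/R)\ge\Psi(x)\qquad(0\le x\le X-1/R).$$

**Proof.** Fix a cell $[u,v]$. Let $r\ge0$ be the least integer with
$$A(u+2r+2)\ge\Psi(v).$$
Suppose that $u<x<v$ and that $(x,\Psi(x))$ satisfies (3) with rank $\rho$. The integer $t=\lfloor u\rfloor+2\rho+2$ occurs in (4) and is at least $x+2\rho+1$. Hence $A(t)\ge\Psi(x)>\Psi(u)$. No ruler meets $\Psi$ inside the cell, so $A(t)\ge\Psi(v)$. We conclude that
$$r\le\rho. \tag{5}$$
In particular $r$ exists, is at most $2H$, and can be found in $\tilde O(1)$ operations. By the definition of $r$,
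$$(x+2\rho,\,y)\in\Omega\qquad\text{whenever } x\ge u,\ y\le\Psi(v),\ \rho>r. \tag{6}$$
So pieces and peaks of rank greater than $r$ may be introduced freely in this cell.

We construct $\chi$ on $[u,v]$ with at most six pieces and with the same end values as $\Psi$. We also ensure the following *end condition*: the first slope of $\chi$ is at least that of $\Psi$, and its last slope is at most that of $\Psi$. The condition holds automatically at an end near which $\chi\ge\Psi$.

Let $\sigma=(\Psi(v)-\Psi(u))/(v-u)$, and let $\lambda_{z,s}$ be the line of slope $s$ through $(z,\Psi(z))$. We distinguish two cases.

**Case a: $r<H$.**

Put $h=H-1-r$. The gaps of rank less than $r$ divide the slopes into blocks of $2^{h+1}$ consecutive slopes. The middle gap of each block has rank $r$, and its other gaps have larger rank. By Lemma 4(b), (3) and (5), each peak of $\Psi$ inside the cell is a translate of a peak of rank at least $r$. Hence, from left to right, the slope of $\Psi$ never moves to a lower block.

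Suppose first that $\sigma$ lies in the range $[a,a']$ of a block, and let $(b,b')$ be its middle gap. Each of the functions $\Psi(x)-a'x$ and $\Psi(x)-ax$ is first nonincreasing and then nondecreasing, so it has a maximum at an end of the cell. As $a\le\sigma\le a'$, this gives
$$\Psi\le\lambda_{u,a'}\quad\text{and}\quad\Psi\le\lambda_{v,a}\qquad\text{on }[u,v]. \tag{7}$$

Call the two end points of the graph *candidates*, together with all translates over $(u,v)$ of peaks with key $(b,b')$. The rightmost maximizer of $\Psi(x)-b'x$ is a candidate. Indeed, if it is interior, it is a peak crossing $(b,b')$. The peak of which it is a translate crosses this gap and none of smaller rank, so it has this key. In the same way, the leftmost maximizer of $\Psi(x)-bx$ is a candidate.

Choose a candidate that maximizes $y-b'x$, avoiding $u$ in case of a tie, and call its abscissa $z_1$. Choose one that maximizes $y-bx$, avoiding $v$ in case of a tie, and call its abscissa $z_2$. No candidate lies above $\Psi$. So both chosen points lie on $\Psi$, and they maximize the respective functions over the whole cell. Adding the two maximality inequalities gives $z_1\le z_2$.

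A translated peak that lies on $\Psi$ is undominated among the translated peaks. Thus $z_1$ and $z_2$ are found by two queries, if Lemma 2 has been applied to the peaks of each key with the two slopes adjacent to that key. Every peak has only one key, so this preprocessing takes $\tilde O(X)$ operations in total.

Define
$$\chi=\begin{cases}\min(\lambda_{u,a'},\lambda_{z_1,b'})&\text{on }[u,z_1],\\ \max(\lambda_{z_1,b},\lambda_{z_2,b'})&\text{on }[z_1,z_2],\\ \min(\lambda_{z_2,b},\lambda_{v,a})&\text{on }[z_2,v].\end{cases} \tag{8}$$

Suppose next that $\sigma$ lies in a gap between two blocks, and now call this gap $(b,b')$. The slope of $\Psi$ never crosses it downward. Hence $u$ is the only maximizer of $\Psi(x)-b'x$, and $v$ is the only maximizer of $\Psi(x)-bx$. We put $z_1=u$ and $z_2=v$ and use only the middle line of (8).

In both situations, $\chi$ agrees with $\Psi$ at $u,z_1,z_2,v$, and $\chi\ge\Psi$ outside $(z_1,z_2)$. This follows from maximality and, in the first situation, from (7). For $x\in[z_1,z_2]$ we have
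$$\Psi(x)\le\lambda_{z_1,b'}(x)\le\lambda_{z_1,b}(x+1/R),$$
because $b'\le(1+1/R)b$ and $x-z_1\le1$. This gives $\chi(x+1/R)\ge\Psi(x)$ if $x+1/R\le z_2$. Otherwise that inequality follows from $\chi(z_2)=\Psi(z_2)$ and monotonicity.

The end condition at $u$ needs checking only when $u=z_1<z_2$. Then $u$ is the rightmost maximizer of $\Psi(x)-b'x$, by the tie rule. So the first slope of $\Psi$ is at most $b$, while that of $\chi$ is at least $b$. The argument at $v$ is symmetric.

All slopes have rank greater than $r$, so (6) covers all pieces of $\chi$. A peak inside $(u,z_1)$ or $(z_2,v)$ crosses only gaps within one half of the block, and is covered by (6) as well. Any other interior peak is at $z_1$ or $z_2$. It has rank at least $r$, since its slopes belong to the block. It is located at a translated peak of rank $r$, so (3) covers it.

**Case b: $r\ge H$.**

Put $h=r-H$. By Lemma 4 and (5), $\Psi$ has no peak inside the cell, so it is convex there. Moreover, each of its slopes $s_i$ has $\nu(i)\ge h$. If $h=H$, then $\Psi$ is linear with slope $s_0$, and we take $\chi=\Psi$.

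Otherwise, let $i<2^H$ be the largest multiple of $2^{h+1}$ with $s_i\le\sigma$. Put $a=s_i$, $b=s_{i+2^h}$ and $a'=s_{i+2^{h+1}}$. Let
$$V=\max(\lambda_{u,a},\lambda_{v,a'}),$$
and let $x_0\in(u,v]$ be the abscissa at which the two lines meet. If $i+2^{h+1}=2^H$, omit the second line and put $x_0=v$. Define $\chi=\max(\Psi,V)$. It has the correct end values and satisfies $\chi\ge\Psi$.

By convexity, the pieces of $\Psi$ with slope at most $a$ or at least $a'$ lie on or below $V$. The only other possible slope is $b$. Hence $\chi$ has at most three pieces. Those of slope $a$ or $a'$ have rank greater than $r$ and are covered by (6). A piece of slope $b$ is part of $\Psi$ and is covered by Lemma 4(a).

It remains to compute $\chi$. If $\Psi(x_0)\le V(x_0)$, then $\chi=V$ by convexity. Otherwise $(x_0,\Psi(x_0))$ lies on a piece of slope $b$, and $\chi=\max(V,\lambda_{x_0,b})$.

The number $x_0$ is short, so $x=x_0$ is a ruler. On it we make the end query, probe the single slope $b$ for all sizes that this ruler requires, and evaluate the envelope of the existing patches. No new patch is created. None of the values obtained exceeds $\Psi(x_0)$. If $\Psi(x_0)>V(x_0)$, one of them equals $\Psi(x_0)$, by Lemma 4(a) and Lemma 3 with $w=0$. This determines $\chi$.

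Finally, join the cells. By the end condition, a gap crossed by $\chi$ at a cell boundary is also crossed by $\Psi$ there. Such peaks are covered by Lemma 4(b) and (3). Also $\chi(0)=\Psi(0)\le0$, and the origin lies in $\Omega$. So $\chi$ is a polygon with $\mathrm{Sh}(\chi)\subseteq\Omega$. ∎

To keep the numbers short over many workstations, we add a rounding step. Let $\delta$ be the largest power of two with $36XU\delta\le1/R$.

### Procedure ADD$(\psi,C)$

*STEP 1.* Compute the rulers (4) and apply Lemma 4.

*STEP 2.* Compute $\chi$ as in Lemma 5.

*STEP 3.* Keeping the sequence of slopes and the starting point, round the horizontal length of each piece of $\chi$ up to a multiple of $\delta$. Lower the result by $18XU\delta$ and return its restriction $\psi'$ to $[0,X]$.

**Lemma 6.** **ADD** *takes $\tilde O(X)$ operations. It returns a polygon $\psi'$ with at most $18X$ pieces such that*
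$$\mathrm{Sh}(\psi')\subseteq\mathrm{Sh}(\psi)+C, \tag{9}$$
$$\psi'(x+2/R)\ge\psi(x-f(k))+g(k)\qquad\text{whenever } f(k)\le x\le X-2/R. \tag{10}$$

**Proof.** Map each piece of $\chi$ affinely onto its rounded and lowered version. Every point moves to the right by an amount in $[0,18X\delta]$ and downward by an amount in $[0,18XU\delta]$. The ranks of pieces and peaks do not change. So the shadow can only shrink, and (9) follows from Lemma 5.

All slopes are at least one, so the choice of $\delta$ gives $\psi'(x+1/R)\ge\chi(x)$. Together with Lemma 5 and $\Psi\ge\Phi$, this proves (10). ∎

### Algorithm SA5

For each power of two $G$ with $1\le G\le J2^\beta$, perform Steps 1–3.

*STEP 1.* Scale the chains as described before (2). Put $\psi_0(x)=R(x-X)$, and for $j=1,\dots,J$ put $\psi_j=\mathbf{ADD}(\psi_{j-1},C_j)$.

*STEP 2.* If $\psi_J(X)<MT-RX$, abandon this $G$. Otherwise let $\bar x$ solve $\psi_J(\bar x)=MT-RX$, and put $P_J=(\bar x+4H,\ MT-RX)$.

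*STEP 3.* For $j=J,\dots,1$, find a point of $C_j$ whose subtraction from $P_j$ leaves a point $P_{j-1}\in\mathrm{Sh}(\psi_{j-1})$. Record the allocation formed by these choices.

*STEP 4.* Let $c^{SA5}$ be a cheapest recorded allocation.

**Theorem 2.** *Let all values $f_j(k)$ and $g_j(k)$ be integers not exceeding $2^\beta$. Then* **SA5** *returns a feasible allocation with*
$$F(c^{SA5})-F(m^L)\le(1+\epsilon)\bigl(F(c^*)-F(m^L)\bigr).$$
*It is deterministic and uses*
$$\frac J\epsilon\,\bigl(\beta+\log(2Jm/\epsilon)\bigr)^{O(1)}$$
*operations, on numbers of $O(\beta+\log(2Jm/\epsilon))$ bits.*

**Proof.** We first show that every recorded allocation is feasible. In Step 2, $\bar x$ exists because $\psi_J(0)\le0<MT-RX$. Ranks are at most $2H$, so $P_J\in\mathrm{Sh}(\psi_J)$. By (9), Step 3 can be carried out.

Since $\mathrm{Sh}(\psi_0)=\{(x,y):x\ge0,\ y\le0\}$, the recorded allocation has scaled cost at most $\bar x+4H$. Its scaled gain is at least $MT-RX>M(T-1)$. Its original gain is an integer, and is therefore at least $T$.

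Now take $G$ with $G\le\mathrm{OPT}\le2G$. Let $(x_j^*,y_j^*)$ be the scaled cost and gain of the first $j$ workstations of $c^*$. Then
$$(4H+1)/\epsilon\le x_J^*\le X-1 .$$
Since $2J/R\le1$, induction with (10) gives
$$\psi_j(x_j^*+2j/R)\ge y_j^*-RX\qquad(j=0,\dots,J).$$
As $y_J^*\ge MT$, this $G$ is not abandoned, and $\bar x\le x_J^*+1$. The recorded allocation has scaled cost at most
$$x_J^*+4H+1\le(1+\epsilon)x_J^* .$$

We turn to the complexity. Every $\psi_j$ has at most $18X$ pieces. The coordinates of its breakpoints are multiples of $\delta$ of magnitude $2^{O(\Lambda)}$, so they are short uniformly in $j$. Each call of **ADD** therefore takes $\tilde O(X)$ operations on short numbers.

For Step 3, observe that a shadow is a union of $O(X)$ regions. The origin and each peak contribute a quadrant. A piece $[p,q]$ on a line $\lambda$ of slope $s$ contributes
$$\{(x,y):\ x\ge p+2\rho(s),\ \ y\le\lambda(q),\ \ y\le\lambda(x-2\rho(s))\}.$$
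For the point $P_j-(f(k),g(k))$, the quadrant conditions define an interval of indices $k$. The last condition is a lower bound on the concave function $g(k)-sf(k)$. So each region can be tested by binary search in $O(\log 2m)$ operations.

There are $O(\Lambda)$ values of $G$, and $X=O(\Lambda/\epsilon)$. The total is $(J/\epsilon)\Lambda^{O(1)}$. ∎

Queueing formulas need not have short values. Theorem 1 applies to them as it stands. Theorem 2 applies if a small tolerance on the target is accepted, and the tolerance enters the running time only through its logarithm.

**Corollary 1.** *Let the values $f_j(k)$ be integers not exceeding $2^\beta$, let the WIP values be real, and let $0<\gamma\le L(m^L)$. In $(J/\epsilon)\bigl(\Lambda+\log(L(m^L)/\gamma)\bigr)^{O(1)}$ operations one can find an allocation $c$ with*
$$L(c)\le W_T+\gamma,\qquad F(c)-F(m^L)\le(1+\epsilon)\bigl(F(c^*)-F(m^L)\bigr).$$

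**Proof.** Put $\eta=\gamma/(J(m^2+1))$ and
$$\tilde g_j(k)=\lceil g_j(k)/\eta\rceil+k(2m-k).$$
Rounding raises a second difference by less than 2, and the added term has second difference $-2$. So $\tilde g_j$ is integer, increasing and concave, with $0\le\tilde g_j-g_j/\eta\le m^2+1$. Apply Theorem 2 with the gains $\tilde g_j$ and the target $\lceil T/\eta\rceil$. The allocation $c^*$ remains feasible, and every allocation that is feasible for the new problem has true gain at least $T-\gamma$. ∎

## 3. COMPARISON OF RUNNING TIMES

Table I collects the bounds. In the 0–1 rows, $n$ is the number of individual servers, which may be as large as $Jm$. The three knapsack bounds were stated by their authors for maximization problems.

**Table I.** Worst-Case Guarantees

| Source | Problem | Ratio | Operations |
|---|---|---|---|
| Frenk et al. (1994) | **SA** | 3/2 | $O(mJ^3)$ |
| Hochbaum (1995) | nonlinear knapsack | $1+\epsilon$ | $\tilde O(J/\epsilon^2+1/\epsilon^4)$ |
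| Chan (2018) | 0–1 knapsack | $1+\epsilon$ | $\tilde O(n^{3/2}/\epsilon)$ |
| Chen et al. (2026) | 0–1 knapsack, polynomially bounded data | $1+\epsilon$ | $\tilde O(n+\epsilon^{-1.961})$ |
| Theorem 1 | **SA**, real data | $1+\epsilon$ | $(J^2/\epsilon)\log^{O(1)}(2Jm/\epsilon)$ |
| Theorem 2 | **SA**, $\beta$-bit integer data | $1+\epsilon$ | $(J/\epsilon)(\beta+\log(2Jm/\epsilon))^{O(1)}$ |

For polynomially bounded integer data, Theorem 2 attains any fixed ratio above one in $\tilde O(J)$ operations. Its bound is polynomially smaller than that of Chen et al. (2026) when $J\le\epsilon^{-0.96}$, even if their term $n$ is ignored. This range corresponds to high accuracy and a moderate number of workstations. When $J$ is close to $1/\epsilon$ or larger, the convolution bound can be the smaller one. For very small $J$, lattice methods in the line of Lenstra (1983) offer exact solutions, at a cost exponential in $J$.

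These comparisons are asymptotic. We have not optimized the logarithmic factors, and we report no computational experiments.

## 4. CONCLUSIONS AND SUGGESTIONS FOR FURTHER RESEARCH

The ratio 3/2 for convex machine allocation can be replaced by $1+\epsilon$, with work that is nearly linear in $1/\epsilon$ and polylogarithmic in the number of servers. For integer data of polylogarithmic bit length, the work is nearly linear in the number of workstations as well. Two facts account for this. Convexity of both cost and WIP forces the tracks to alternate, so that a whole workstation can be added without listing its servers. The ranking of gaps and slopes keeps the errors of successive workstations from adding up.

It remains open whether $\tilde O(J/\epsilon)$ operations suffice for real data with the target met exactly. It would also be of interest to treat separate WIP targets for several product classes, for which the undominated points are no longer linearly ordered.
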